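# The price of compactness in Stackelberg security game formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Stackelberg security game with $p$ attacker types and $m$ resources can be written as a mixed integer linear program (MILP) over the defender's pure strategies, as in (MIP-$p$-G) and (DOBSS), or compactly over coverage probabilities, as in (MIP-$p$-S) and (SDOBSS). We determine how much strength the linear programming (LP) relaxation loses in the compact form. We assume that defender payoffs are nonnegative, and that protecting the attacked target strictly hurts the attacker and does not hurt the defender. The LP bound of (MIP-$p$-S) is then at most $e\,p^{1-1/m}$ times that of (MIP-$p$-G). This is tight up to an absolute constant for all $p$ and $m$, and we find the exact constant for fixed $m$ as $p\to\infty$. The worst-case ratio of (SDOBSS) to (DOBSS) is exactly $1/(1-(1-1/m)^m)$. We also prove that (MIP-$p$-S) is never weaker than (DOBSS), so the four bounds are totally ordered. The factor $e\,p^{1-1/m}$ remains valid under matroid constraints of rank $m$, whereas other scheduling constraints allow a loss arbitrarily close to $p$ already for $m=2$.

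*Keywords:* Integer programming; Game theory; Security games; Linear relaxations

## 1. Introduction

In a Stackelberg security game (SSG), a defender commits to a random allocation of $m$ resources to $n$ targets. An attacker, drawn from $p$ possible types, observes the distribution of this allocation and strikes one target. Computing an optimal commitment is NP-hard (Li, Conitzer, & Korzhyk, 2016), and exact methods rely on MILP formulations of two kinds.

*General* formulations have variables for each of the exponentially many pure strategies of the defender. Examples are (DOBSS) (Paruchuri et al., 2008) and (MIP-$p$-G) (Conitzer & Korzhyk, 2011; Yin & Tambe, 2012). Formulations of this kind can be handled by column generation (Lagos, Ordóñez, & Labbé, 2017). *Security* formulations, beginning with (ERASER) (Kiekintveld et al., 2009), record only the probability with which each target is covered, and have polynomial size.

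Casorrán, Fortz, Labbé, and Ordóñez (2019) rank the formulations within each kind. They also derive (SDOBSS) from (DOBSS) and (MIP-$p$-S) from (MIP-$p$-G). One step of this derivation is a relaxation: all types must face the same mixed strategy in a general formulation, but only the same coverage vector in a security formulation. Accordingly, their Corollaries 3 and 4 are inclusions, and equality is established only for (MIP-$p$-S) with one type. This paper asks what that step costs.

The issue is not whether a coverage vector can be implemented, which is always possible here (Korzhyk, Conitzer, & Parr, 2010). It is whether $p$ decompositions of one coverage vector can be implemented by a single mixed strategy. The closest work in game theory concerns signaling, because the relaxation of (MIP-$p$-G) describes a leader who also recommends actions (Conitzer & Korzhyk, 2011). Xu, Freeman, Conitzer, Dughmi, and Tambe (2016) give algorithms and hardness results for Bayesian security games with signals. Xu et al. (2015) show that coverage probabilities do not suffice when information leaks. For arbitrary convex sets, common refinements of decompositions are studied under the name of steering, where the general bound for $p$ two-term decompositions is the smaller of $p$ and the dimension (see Jenčová, 2022). For the formulations above, we know of no earlier estimate beyond the elementary factor $p$.

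We make four contributions, all under the payoff assumptions (1) below.

First, we show that the worst-case ratio between the LP bounds of (MIP-$p$-S) and (MIP-$p$-G) lies between $\frac12p^{1-1/m}$ and $e\,p^{1-1/m}$. For fixed $m$, it is asymptotic to $m(m!)^{-1/m}p^{1-1/m}$. Thus nothing is lost with one resource, and a factor of about $\sqrt{2p}$ can be lost with two. We also give an estimate that does not depend on $p$.

Second, we show that (MIP-$p$-S) is nevertheless at least as strong as the exponentially large (DOBSS). This merges the two rankings of Casorrán et al. (2019) into one.

Third, we compute the exact worst-case ratio between (SDOBSS) and (DOBSS) for each $m$. It is less than $e/(e-1)$.

Fourth, we extend the first upper bound and the ranking to matroid constraints. We show that the sublinear upper bound fails when the defender may protect the two ends of an edge in a given graph.

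Section 2 recalls the formulations, and Section 3 studies the structure of their fractional solutions. Sections 4 and 5 contain the comparisons with (MIP-$p$-G) and (DOBSS). Section 6 treats scheduling constraints, and Section 7 concludes.

## 2. Notation and definition of the problem

### 2.1. Stackelberg security games

Let $J$ be the set of $n$ targets and let $1\le m<n$. The set $I$ of pure strategies consists of all $i\subseteq J$ with $|i|\le m$, including the empty set. We write $\mathbf 1_i$ for the incidence vector of $i$. For a vector $x$ and a set $F$ of indices, $x(F)$ is the sum of the entries indexed by $F$.

The *coverage* of a mixed strategy $x$ is $\sum_i x_i\mathbf 1_i$. The set of coverage vectors is
$$B=\{c\in[0,1]^J: c(J)\le m\}.$$

The set $K$ contains $p$ attacker types, and type $k$ has probability $\pi^k$. An attack by type $k$ on target $j$ pays the attacker $A^k(j|\mathrm p)$ if $j$ is protected and $A^k(j|\mathrm u)$ otherwise. The defender receives $D^k(j|\mathrm p)$ or $D^k(j|\mathrm u)$. Unless stated otherwise, we assume
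$$A^k(j|\mathrm u)>A^k(j|\mathrm p),\qquad D^k(j|\mathrm p)\ge D^k(j|\mathrm u)\ge0\qquad\forall j\in J,\ k\in K.\tag{1}$$
The two comparisons are the usual ones for SSGs. Nonnegativity makes ratios meaningful and can be arranged by adding a constant.

If $j$ is covered with probability $t$, the expected payoffs are
$$a^k_j(t)=tA^k(j|\mathrm p)+(1-t)A^k(j|\mathrm u),\qquad d^k_j(t)=tD^k(j|\mathrm p)+(1-t)D^k(j|\mathrm u).$$
Target $j$ is a *best response* of type $k$ to $\gamma\in B$ if $a^k_j(\gamma_j)\ge a^k_\ell(\gamma_\ell)$ for all $\ell\in J$.

### 2.2. Single level formulations

All four formulations maximize
$$\sum_{k\in K}\pi^k\sum_{j\in J}\Big(D^k(j|\mathrm p)\,y^k_{jj}+D^k(j|\mathrm u)\,(q^k_j-y^k_{jj})\Big)\tag{2}$$
with binary variables $q$ satisfying
$$\sum_{j\in J}q^k_j=1,\qquad q^k\ge0\qquad\forall k.\tag{3}$$
The general formulations use the constraints
$$z^k_{ij}\ge0,\qquad\sum_{i\in I}z^k_{ij}=q^k_j,\qquad\sum_{i\ni\ell}z^k_{ij}=y^k_{\ell j}\qquad\forall i,j,\ell,k,\tag{4}$$
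$$\sum_{j\in J}z^k_{ij}=x_i\qquad\forall i,k.\tag{5}$$
The security formulations keep only their consequences
$$0\le y^k_{\ell j}\le q^k_j,\qquad\sum_{\ell\in J}y^k_{\ell j}\le m\,q^k_j\qquad\forall j,\ell,k,\tag{6}$$
$$\sum_{j\in J}y^k_{\ell j}=c_\ell\qquad\forall\ell,k.\tag{7}$$
Optimality of the attack is imposed either by
$$A^k(j|\mathrm p)y^k_{jj}+A^k(j|\mathrm u)(q^k_j-y^k_{jj})\ge A^k(\ell|\mathrm p)y^k_{\ell j}+A^k(\ell|\mathrm u)(q^k_j-y^k_{\ell j})\qquad\forall j,\ell,k,\tag{8}$$
or by
$$0\le s^k-a^k_j(c_j)\le(1-q^k_j)M^k_j\qquad\forall j,k.\tag{9}$$
Here $M^k_j=\max_\ell A^k(\ell|\mathrm u)-A^k(j|\mathrm p)$, as in Proposition 5 of Casorrán et al. (2019). Table 1 lists the formulations, which are those of their Section 5.1 with names $x$ and $c$ given to the common sums. Their displayed constraint list for (MIP-$p$-S) contains a misprint, and we use the constraints that their derivation produces.

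**Table 1.** Constraints of the four formulations.

| | General | Security |
|---|---|---|
| Without big $M$ | (MIP-$p$-G): (3), (4), (5), (8) | (MIP-$p$-S): (3), (6), (7), (8) |
| With big $M$ | (DOBSS): (3), (4), (5), (7), (9) | (SDOBSS): (3), (6), (7), (9) |

We write $v(\overline{\mathrm F})$ for the value of the LP relaxation of a formulation F, and abbreviate
$$v_G=v(\overline{\text{MIP-}p\text{-G}}),\qquad v_S=v(\overline{\text{MIP-}p\text{-S}}).$$
Clearly $v_G\le v_S$.

**Definition 1.** The *price of compactness* $\rho(p,m)$ is the supremum of $v_S/v_G$ over all games with $p$ types, $m$ resources and any number of targets that satisfy (1) and have $v_G>0$.

A *splitting* of $c\in B$ for type $k$ is a convex combination $c=\sum_h\lambda_h\gamma^h$ of points of $B$, together with a best response $j_h$ of type $k$ to each $\gamma^h$. Its value is
$$V^k=\sum_h\lambda_h\,d^k_{j_h}(\gamma^h_{j_h}).\tag{10}$$

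**Proposition 1.**

1. *The bound $v_S$ is the maximum of $\sum_k\pi^kV^k$ over all $c\in B$ and all choices of one splitting of $c$ per type.*
2. *Let $x$ be a mixed strategy. Suppose that for each type $k$ we are given weights $\lambda_h\ge0$ and mixed strategies $\varphi^h$ with $\sum_h\lambda_h\varphi^h\le x$ componentwise, and a best response $j_h$ to the coverage $\gamma^h$ of each $\varphi^h$. Then $v_G\ge\sum_k\pi^kV^k$, with $V^k$ given by (10).*

**Proof.** Take a feasible point of the relaxation of (MIP-$p$-S) and a type $k$. Let $j_1,\dots,j_H$ be the distinct targets with $q^k_j>0$, and put
$$\lambda_h=q^k_{j_h},\qquad\gamma^h_\ell=y^k_{\ell j_h}/\lambda_h.\tag{11}$$
By (3) and (6)–(8), this is a splitting of $c$, and (2) equals $\sum_k\pi^kV^k$. Conversely, given splittings, set $q^k_j=\sum_{h:j_h=j}\lambda_h$ and $y^k_{\ell j}=\sum_{h:j_h=j}\lambda_h\gamma^h_\ell$. This point is feasible because (6) and (8) are homogeneous and linear.

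For the second claim, if $x-\sum_h\lambda_h\varphi^h$ is nonzero, it is a positive multiple of a mixed strategy. Append that strategy to the list, with any best response. Since defender payoffs are nonnegative, $V^k$ does not decrease. Now $z^k_{ij}=\sum_{h:j_h=j}\lambda_h\varphi^h_i$ defines a point that satisfies (3)–(5) and (8) and has the required value. □

## 3. The structure of fractional solutions

### 3.1. From coverage vectors to mixed strategies

We implement coverage vectors by determinantal sampling (Lyons, 2003; Loonis & Mary, 2019). The following properties are standard, and we include the short derivation.

**Lemma 1.** *Every $\gamma\in B$ is the coverage of a mixed strategy $\varphi_\gamma$ such that a random set $X$ with law $\varphi_\gamma$ satisfies, for all $T\subseteq J$:*

(a) $\Pr(T\subseteq X)\le\prod_{\ell\in T}\gamma_\ell$;

(b) $\Pr(T\cap X=\emptyset)\le\prod_{\ell\in T}(1-\gamma_\ell)$;

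(c) $\Pr(T\cap X=\emptyset)\le(1-\gamma(T)/m)^m$.

**Proof.** Append to $\gamma$ another $m$ coordinates, each equal to $1-\gamma(J)/m$. The new vector has entries in $[0,1]$ and sum $m$. By Horn (1954), every such vector is the diagonal of an orthogonal projection matrix $P$ of rank $m$. For such a matrix there is a random $m$-element set $Y$ of indices with
$$\Pr(T\subseteq Y)=\det P_T,\qquad\Pr(T\cap Y=\emptyset)=\det(\mathrm{Id}-P_T),$$
where $P_T$ is the principal submatrix indexed by $T$ (Lyons, 2003).

Let $X=Y\cap J$. Its coverage is $\gamma$. Hadamard's inequality for the positive semidefinite matrices $P_T$ and $\mathrm{Id}-P_T$ gives (a) and (b). The matrix $P_T$ has at most $m$ nonzero eigenvalues, which lie in $[0,1]$ and sum to $\gamma(T)$. The inequality of arithmetic and geometric means therefore gives (c). □

### 3.2. Chains of coverage vectors

The points of a splitting need not be comparable. However, they can be lowered until they form a chain, without changing any response or payoff. To do so we order them by the attacker's utility, a parameter also used in the ORIGAMI algorithm of Kiekintveld et al. (2009).

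**Lemma 2.** *The terms of any splitting $(\lambda_h,\gamma^h,j_h)_{h=1}^H$ of $c$ can be reordered so that there are $\tau^1\ge\dots\ge\tau^H$ in $B$ with the following properties:*

1. *$j_h$ is a best response to $\tau^h$, and $\tau^h_{j_h}=\gamma^h_{j_h}$, for every $h$;*
2. *$\sum_h\lambda_h\tau^h\le c$.*

**Proof.** We omit the index of the type. Put $\sigma_h=a_{j_h}(\gamma^h_{j_h})=\max_\ell a_\ell(\gamma^h_\ell)$, and order the terms so that $\sigma_1\le\dots\le\sigma_H$. Define
$$\tau^h_\ell=\min_{g\le h}\gamma^g_\ell.$$
These vectors decrease with $h$, and $0\le\tau^h\le\gamma^h$. Hence $\tau^h\in B$ and the second property holds.

Each $\tau^h_\ell$ equals $\gamma^g_\ell$ for some $g\le h$, so $a_\ell(\tau^h_\ell)\le\sigma_g\le\sigma_h$. For $\ell=j_h$, this reads $a_{j_h}(\tau^h_{j_h})\le a_{j_h}(\gamma^h_{j_h})$. Since $a_{j_h}$ is strictly decreasing, $\tau^h_{j_h}\ge\gamma^h_{j_h}$, and so the two are equal. Thus $j_h$ yields $\sigma_h$ at $\tau^h$ and is a best response. □

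For $c\in B$, define weights on the pure strategies by
$$w_i=\prod_{\ell\in i}c_\ell,\qquad w_\emptyset=1.$$
Let $I_r=\{i\in I:|i|=r\}$. Since $c(J)\le m$,
$$w(I)\le\prod_{\ell\in J}(1+c_\ell)\le e^m,\qquad w(I_r)\le\frac{m^r}{r!}.\tag{12}$$
These weights do not depend on the type. The next lemma shows that they control every chain.

**Lemma 3.** *Take a chain as in Lemma 2 and an integer $r\ge1$. Let $h_1,\dots,h_r$ be independent indices with law $\lambda$, and let $h^*$ be the largest. Then*
$$\mathbb E\,[\varphi_{\tau^{h^*}}(i)]\le w_i\qquad\text{for all }i\in I\text{ with }|i|\le r,\tag{13}$$
$$\mathbb E\,[f(h^*)]\ge\Big(\sum_h\lambda_hf(h)\Big)^r\qquad\text{for all }f:\{1,\dots,H\}\to[0,1].\tag{14}$$
*In particular, the mixed strategy $\mu=\sum_h\lambda_h\varphi_{\tau^h}$ satisfies*
$$\mu(F)\le w(F)^{1/r}\tag{15}$$
*for every family $F\subseteq I$ of sets with at most $r$ elements.*

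**Proof.** Write $i=\{\ell_1,\dots,\ell_t\}$ with $t\le r$. By Lemma 1(a) and the chain property,
$$\varphi_{\tau^{h^*}}(i)\le\prod_{b=1}^t\tau^{h^*}_{\ell_b}\le\prod_{b=1}^t\tau^{h_b}_{\ell_b}.$$
The factors on the right are independent, and the $b$th has mean at most $c_{\ell_b}$. This proves (13).

Since $h^*$ is one of $h_1,\dots,h_r$ and $0\le f\le1$, we have $f(h^*)\ge\prod_{b=1}^rf(h_b)$. Taking expectations proves (14).

Finally, apply (14) to $f(h)=\varphi_{\tau^h}(F)$ and sum (13) over $F$. This gives $\mu(F)^r\le w(F)$. □

## 4. Comparison of (MIP-$p$-S) and (MIP-$p$-G)

### 4.1. Upper bounds

**Theorem 1.** *For every game satisfying (1),*
$$v_S\le\min\Big\{p,\ \ e\,p^{1-1/m},\ \ 1+\sum_{r=1}^m\frac{m}{(r!)^{1/r}}\,p^{1-1/r}\Big\}\;v_G.\tag{16}$$
*If moreover all defender payoffs are at most $1$, then, for any number of types,*
$$v_S\le e\,v_G^{1/m}.\tag{17}$$

**Proof.** Choose $c$ and splittings with $v_S=\sum_k\pi^kV^k$. For each type $k$, form the chain of Lemma 2 and the mixed strategy $\mu^k$ of Lemma 3. Define
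$$\Lambda=\sum_{i\in I}\max_{k\in K}\mu^k_i,\qquad x_i=\frac1\Lambda\max_{k\in K}\mu^k_i.$$
Then $x$ is a mixed strategy and $\mu^k/\Lambda\le x$ for all $k$. Apply Proposition 1(2) with weights $\lambda_h/\Lambda$ and strategies $\varphi_{\tau^h}$. By the first property in Lemma 2, we obtain $v_G\ge v_S/\Lambda$.

It remains to bound $\Lambda$. Clearly $\Lambda\le p$. Partition $I$ into families $F_1,\dots,F_p$ by assigning each $i$ to a type that maximizes $\mu^k_i$. Inequality (15) with $r=m$, concavity and (12) give
$$\Lambda=\sum_k\mu^k(F_k)\le\sum_kw(F_k)^{1/m}\le p^{1-1/m}w(I)^{1/m}\le e\,p^{1-1/m}.$$
We may also treat each cardinality separately. The empty set contributes at most $1$ to $\Lambda$, and for $1\le r\le m$,
$$\sum_k\mu^k(F_k\cap I_r)\le p^{1-1/r}w(I_r)^{1/r}\le\frac{m}{(r!)^{1/r}}\,p^{1-1/r}.$$
This proves (16).

For (17), take $x=w/w(I)$ and $r=m$. For each type, give $\varphi_{\tau^h}$ the weight $\Pr(h^*=h)/w(I)$. By (13), Proposition 1(2) applies. Using (14) with $f(h)=d^k_{j_h}(\tau^h_{j_h})$, and then convexity and (12), we get
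$$v_G\ge\frac1{w(I)}\sum_k\pi^k(V^k)^m\ge e^{-m}v_S^m.\qquad\square$$

**Remark 1.** For arbitrary attacker payoffs, the bounds $v_S\le e\,p^{1-1/m}v_G$ and (17) hold with $e$ replaced by $e\,m^{1/m}<4$. To see this, reset coordinate $j_h$ of $\tau^h$ to $\gamma^h_{j_h}$ in the proof of Lemma 2. Both numbered properties then hold. In the proof of Lemma 3, some cyclic shift $s$ of the $r$ draws satisfies
$$\prod_b\tau^{h^*}_{\ell_b}\le\prod_b\gamma^{h_{b+s}}_{\ell_b}.$$
Indeed, if $j_{h^*}=\ell_b$, take $s$ with $h_{b+s}=h^*$, and if $j_{h^*}\notin i$, take any $s$. Summing over the shifts gives (13) with $r\,w_i$ in place of $w_i$. The two bounds follow as before, with $w$ replaced by $m\,w$.

### 4.2. Tightness of the bounds

Our examples are *deterrence games*. The targets are $J=\{0\}\cup W$, where $0$ represents a harmless option. The types are equally likely. Type $k$ is specified by a vector $\theta^k\in B$ with $\theta^k_0=0$ and $\theta^k(J)=m$, and the payoffs are
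$$a^k_j(t)=1+\theta^k_j-t\quad(j\in J),\qquad d^k_0\equiv1,\qquad d^k_j\equiv0\quad(j\in W).$$
These payoffs satisfy (1). Let $E_k$ be the set of pure strategies that have positive probability in some mixed strategy with coverage $\theta^k$.

**Lemma 4.** *In a deterrence game, target $0$ is a best response of type $k$ to $\gamma\in B$ if and only if $\gamma=\theta^k$. Further:*

1. *if $E_1,\dots,E_p$ are pairwise disjoint, then $v_G$ and the value of the game both equal $1/p$;*
2. *if $\lambda\in[0,1]$ and some $c$ belongs to $\lambda\theta^k+(1-\lambda)B$ for every $k$, then $v_S\ge\lambda$.*

**Proof.** If $0$ is a best response, then $\gamma_j\ge\theta^k_j+\gamma_0\ge\theta^k_j$ for all $j$. Since $\gamma(J)\le m=\theta^k(J)$, this forces $\gamma=\theta^k$. Conversely, all targets give the attacker the payoff $1$ at $\theta^k$.

It follows that, in the relaxation of (MIP-$p$-G), the vector $(z^k_{i0})_{i\in I}$ is supported on $E_k$. Hence $q^k_0\le x(E_k)$, and disjointness gives $v_G\le1/p$. Committing to the coverage $\theta^1$ attains this value. The last claim follows from Proposition 1(1). □

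**Theorem 2.** *For all $p,m\ge1$,*
$$\tfrac12\,p^{1-1/m}\le\rho(p,m)\le e\,p^{1-1/m}.$$
*For fixed $m$,*
$$\lim_{p\to\infty}\frac{\rho(p,m)}{p^{1-1/m}}=\kappa_m:=\frac{m}{(m!)^{1/m}}.$$
*Further, no smaller absolute constant can replace $e$ in (16) or (17), and the exponent in (17) cannot be increased.*

**Proof.** The upper bounds follow from (16), whose last expression is $(\kappa_m+o(1))p^{1-1/m}$ for $m\ge2$. For $m=1$, Proposition 2 below gives $\rho(p,1)=1=\kappa_1$. The case $p=1$ is trivial, so let $p\ge2$.

Choose $N\ge2m$ with $\binom Nm\ge p$. Let $|W|=N$, choose distinct $m$-subsets $T_1,\dots,T_p$ of $W$, and consider the deterrence game with $\theta^k=\mathbf 1_{T_k}$. Here $E_k=\{T_k\}$, so $v_G=1/p$. On the other hand, for every $k$,
$$\frac mN\mathbf 1_W=\frac mN\,\mathbf 1_{T_k}+\Big(1-\frac mN\Big)\frac m{N-m}\mathbf 1_{W\setminus T_k},$$
and $\frac m{N-m}\mathbf 1_{W\setminus T_k}\in B$ because $N\ge2m$. Thus $v_S\ge m/N$, and $\rho(p,m)\ge pm/N$.

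The choice $N=m\lceil p^{1/m}\rceil$ is admissible, since $\binom Nm\ge(N/m)^m$. It gives
$$\rho(p,m)\ge p/\lceil p^{1/m}\rceil\ge\tfrac12\,p^{1-1/m}.$$
For large $p$, the choice $N=\lceil(m!\,p)^{1/m}\rceil+m$ is also admissible, since $\binom Nm\ge(N-m)^m/m!$. It gives
$$v_S\ge(\kappa_m-o(1))\,p^{-1/m},\qquad v_G=1/p.$$
This proves the limit and the claim about the exponent in (17). The claim about $e$ follows because $\kappa_m\to e$ as $m\to\infty$. □

For example, with $m=2$, $N=10$ and $p=45$, the relaxation of (MIP-$p$-G) is exact, while (MIP-$p$-S) has a root gap of at least 800%.

The ties in these games are not essential. If the attacker payoffs on $W$ are lowered slightly, target $0$ becomes the unique best response to $\theta^k$, and it remains so under small perturbations. Also, $v_G$ is upper semicontinuous in the payoffs, because a limit of feasible points is feasible. Ratios above $pm/N-\varepsilon$ therefore occur on an open set of games, for every $\varepsilon>0$.

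We next identify the parameters for which nothing is lost.

**Proposition 2.** *If $p=1$ or $m=1$, the relaxations of (MIP-$p$-G) and (MIP-$p$-S) have the same projection on $(q,y)$. In all other cases, $\rho(p,m)\ge2-1/m$.*

**Proof.** The case $p=1$ is Corollary 5 of Casorrán et al. (2019). If $m=1$, a point satisfying (3), (6) and (7) is lifted to one satisfying (4) and (5) by setting $z^k_{\{\ell\}j}=y^k_{\ell j}$ and $z^k_{\emptyset j}=q^k_j-\sum_\ell y^k_{\ell j}$.

Dividing a type into identical copies changes neither bound, so for the last claim we may take $p=2$. Let $J=\{0\}\cup W$ with $|W|=m$, and let both types have probability $1/2$. Type 1 is the deterrence type with $\theta^1=\mathbf 1_W$. For $\varepsilon>0$, type 2 has
$$a^2_0(t)=1-\varepsilon t,\quad d^2_0\equiv0,\qquad a^2_j(t)=1-t,\quad d^2_j\equiv1\quad(j\in W).$$
The vector $c=(1-\frac1m)\mathbf 1_W$ splits into $\mathbf 1_W$ and $0$ for type 1, with value $1-1/m$. For type 2, it is the average of the vectors $\mathbf 1_{W\setminus\{j\}}$, $j\in W$, with respective best responses $j$ and value $1$. Hence $2v_S\ge2-1/m$.

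In the relaxation of (MIP-$p$-G) we have $q^1_0\le x_W$. For $j\in W$, constraint (8) with $\ell=0$ gives $z^2_{Wj}\le y^2_{jj}\le\varepsilon y^2_{0j}\le\varepsilon q^2_j$. Therefore $\sum_{j\in W}q^2_j\le\varepsilon+1-x_W$, and $2v_G\le1+\varepsilon$. Let $\varepsilon\to0$. □

## 5. Comparison with (DOBSS)

### 5.1. Ranking of the formulations

The objective of (DOBSS) involves $y$ only through the entries $y^k_{jj}$. Lifting a point to this formulation is therefore a transportation problem.

**Lemma 5.** *Let $c\in B$, $q$ and $s$ satisfy (3) and (9), and let $X$ have law $\varphi_c$. Suppose that $0\le u^k_j\le q^k_j$ and*
$$u^k(T)\le\Pr(T\cap X\ne\emptyset)\qquad\forall T\subseteq J,\ k\in K.\tag{18}$$
*Then the relaxation of (DOBSS) has a feasible point with the same $c,q,s$ and with $y^k_{jj}\ge u^k_j$ for all $j,k$.*

**Proof.** Put $x=\varphi_c$ and fix $k$. Give each $i\in I$ the supply $x_i$ and each $j\in J$ the demand $u^k_j$, and join $i$ to $j$ when $j\in i$. The demands can be met if and only if no set of targets demands more than its neighbors supply (Gale, 1957). This is condition (18).

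Take a flow that meets the demands exactly. The unused supplies and the numbers $q^k_j-u^k_j$ are nonnegative and have the same total. Add to the flow any nonnegative matrix with these row and column sums. The resulting matrix $z^k$ has row sums $x$, column sums $q^k$, and $\sum_{i\ni j}z^k_{ij}\ge u^k_j$. Define $y$ by (4). Then (7) holds because $x$ has coverage $c$. □

**Theorem 3.** *For every game satisfying (1),*
$$v(\overline{\text{MIP-}p\text{-G}})\le v(\overline{\text{MIP-}p\text{-S}})\le v(\overline{\text{DOBSS}})\le v(\overline{\text{SDOBSS}}).\tag{19}$$
*Each of the three inequalities is strict for some game.*

**Proof.** The outer inequalities hold because (4) and (5) imply (6) and (7); they are Corollaries 4 and 3 of Casorrán et al. (2019).

For the middle one, take a feasible point $(q,y,c)$ of the relaxation of (MIP-$p$-S). Fix a type, omit its index, and order the splitting (11) as in Lemma 2. For all $j,\ell\in J$,
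$$a_\ell(c_\ell)-a_j(c_j)=\sum_h\lambda_h\big(a_\ell(\gamma^h_\ell)-a_j(\gamma^h_j)\big)\le(1-q_j)M_j,$$
because the bracket is nonpositive when $j_h=j$ and is always at most $M_j$. Thus $s=\max_\ell a_\ell(c_\ell)$ satisfies (9).

We now verify (18) for $u_j=y_{jj}$. Fix $T\subseteq J$. Let $t_h=\tau^h_{j_h}$ if $j_h\in T$, and $t_h=0$ otherwise. Put
$$Q_h=\sum_{g\le h}\lambda_g,\qquad U_h=\sum_{g\le h}\lambda_gt_g.$$
Then $U_h\le Q_h\le1$ and $U_H=u(T)$. The chain property gives
$$c_{j_h}\ge\sum_{g\le h}\lambda_g\tau^g_{j_h}\ge Q_ht_h.$$
Moreover, $(1-U_{h-1})Q_h\ge Q_h-U_{h-1}\ge\lambda_h$, so that
$$(1-U_{h-1})(1-Q_ht_h)\le1-U_h.$$
The targets $j_h$ are distinct. Lemma 1(b) and induction on $h$ therefore yield
$$\Pr(T\cap X=\emptyset)\le\prod_{j\in T}(1-c_j)\le\prod_{h=1}^H(1-Q_ht_h)\le1-U_H=1-u(T).$$
Hence Lemma 5 applies. The objective (2) is nondecreasing in each $y^k_{jj}$, so the middle inequality follows.

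Strictness of the outer inequalities follows from Proposition 2 and Theorem 4 below. For the middle one, take $p=m=1$, $n=2$, $a_j(t)=1-t$ and $d_j(t)=t$. Every best response has coverage at most $1/2$, so $v_S\le1/2$. The point with $z_{\{1\}1}=z_{\{2\}2}=1/2$ and $s=1/2$ is feasible for the relaxation of (DOBSS) and has value $1$. □

By Corollaries 2 and 6 of Casorrán et al. (2019), the ranking (19) continues with $v(\overline{\text{SDOBSS}})\le v(\overline{\text{ERASER}})=v(\overline{\text{D2}})$, where (D2) is the general counterpart of (ERASER) with the same big $M$ constants. All six formulations are thus comparable under (1).

### 5.2. The loss in (SDOBSS)

Let $\alpha_m=1-(1-1/m)^m$. This constant is familiar from the rounding of coverage problems (Ageev & Sviridenko, 2004).

**Theorem 4.** *For every game satisfying (1),*
$$v(\overline{\text{DOBSS}})\ge\alpha_m\,v(\overline{\text{SDOBSS}}).$$
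*For each $m$, no larger constant is valid for all numbers of targets and types.*

**Proof.** Take a feasible point of the relaxation of (SDOBSS), and set $u^k_j=\alpha_my^k_{jj}$. Since $y^k_{jj}\le\min\{q^k_j,c_j\}$, we have $u^k(T)\le\alpha_m\min\{1,c(T)\}$.

The function $g(t)=1-(1-t/m)^m$ is concave and increasing on $[0,m]$, with $g(0)=0$ and $g(1)=\alpha_m$. Hence $u^k(T)\le g(c(T))$, and Lemma 1(c) gives (18). By (1), the objective (2) is a nonnegative combination of the variables $q^k_j$ and $y^k_{jj}$. The point given by Lemma 5 therefore retains at least the fraction $\alpha_m$ of the value.

For tightness, let $n=mN$ with $N$ large. Introduce one type for each $N$-subset $T$ of $J$, all equally likely. Let $a^T_j(t)=1-t$ for all $j$. Let $d^T_j(t)=t$ for $j\in T$, and $d^T_j\equiv0$ otherwise.

Put $c=\frac1N\mathbf 1_J$ and $s^T=1-1/N$. For $j\in T$, put
$$q^T_j=\frac1N,\qquad(y^T_{\ell j})_{\ell\in J}=\frac1N\Big(\mathbf 1_{\{j\}}+\frac1N\mathbf 1_{J\setminus T}\Big),$$
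and set the remaining variables to zero. This point satisfies (3), (6), (7) and (9), and has value $1$.

In the relaxation of (DOBSS), the payoff against type $T$ is $\sum_{j\in T}\sum_{i\ni j}z^T_{ij}\le x(\{i:i\cap T\ne\emptyset\})$. Averaging over $T$ gives
$$v(\overline{\text{DOBSS}})\le1-\binom{mN-N}{m}\Big/\binom{mN}{m},$$
which tends to $\alpha_m$ as $N\to\infty$. □

**Remark 2.** The strict inequality in (1) cannot be dropped from Theorem 3. If all attacker payoffs in the last example are set to zero, then (8) is vacuous and $v_S=1$. For $m\ge2$ and large $N$, we still have $v(\overline{\text{DOBSS}})<1$.

## 6. Games with scheduling constraints

Now let $I$ be any nonempty family of sets of at most $m$ targets that is closed under taking subsets, and let $B=\operatorname{conv}\{\mathbf 1_i:i\in I\}$. We define the security formulations by replacing (6) with
$$(y^k_{\ell j})_{\ell\in J}\in q^k_jB\qquad\forall j,k.$$
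Exact descriptions of $B$ are used to formulate such games by Bustamante-Faúndez, Bucarey, Labbé, Marianov, and Ordóñez (2024).

Proposition 1 and Lemma 4 hold with the same proofs. The bound $v_S\le p\,v_G$ also holds: implement the splitting of each type by any mixed strategy, and let $x$ be the average of these $p$ strategies. Whether this bound can be improved depends on $I$.

**Theorem 5.** *Assume (1).*

1. *If $I$ is the family of independent sets of a matroid of rank $m$, then Theorem 1 and the inequalities (19) remain valid.*
2. *For every $p\ge2$ and $\varepsilon>0$, there is a game with defender payoffs in $\{0,1\}$, in which $I$ consists of the empty set, the singletons and the edges of a bipartite graph on $J$, such that $v_G=1/p$ and $v_S\ge1-\varepsilon$.*

**Proof.** The proofs of Theorem 1 and (19) use only the following facts about $I$ and $B$: all sets have at most $m$ elements, $B$ is closed under decreasing coordinates within the nonnegative orthant, and parts (a) and (b) of Lemma 1 hold. The first two are clear for matroids. Theorem 1.1 of Chekuri, Vondrák, and Zenklusen (2009) states that every point of a matroid polytope is the mean of a random independent set satisfying (a) and (b). This proves the first claim.

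For the second we use strict convexity, in the manner of Behrend (1946). Let
$$L=\{1,\dots,N\}^2,\qquad b_k=(k,k^2),\qquad R=\bigcup_{k=1}^p(L+b_k).$$
Let $W$ be the disjoint union of a copy of $L$ and a copy of $R$. Join $u\in L$ to $u+b_k\in R$ for every $k$, and call $b_k$ the *displacement* of this edge. Let $\theta^k$ be the coverage of the uniform distribution on the $N^2$ edges with displacement $b_k$. Consider the corresponding deterrence game on $J=\{0\}\cup W$, with $m=2$.

A mixed strategy with coverage $\theta^k$ protects two targets on average, so it is supported on edges. Its mean displacement is determined by its coverage and equals $b_k$. The points $b_1,\dots,b_p$ lie on a parabola, so $b_k$ is a vertex of their convex hull. Hence all edges in the support have displacement $b_k$. The sets $E_k$ are therefore disjoint, and $v_G=1/p$ by Lemma 4.

Put $\lambda=N^2/|R|<1$ and $c=\lambda N^{-2}\mathbf 1_W$. For each $k$, the vector $c-\lambda\theta^k$ is nonnegative, and its entries sum to $\lambda(|R|-N^2)/N^2=1-\lambda$. Since $I$ contains all singletons, this vector lies in $(1-\lambda)B$. Lemma 4 gives
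$$v_S\ge\lambda\ge\frac{N^2}{(N+p)(N+p^2)},$$
which tends to $1$ as $N\to\infty$. □

The first claim covers resources that each protect one target from their own list, since the sets that can be protected then form a transversal matroid.

## 7. Conclusions and future work

Under assumptions (1), passing from pure strategies to coverage probabilities affects the two formulations very differently. For (DOBSS), the LP bound grows by a factor of less than $e/(e-1)$. For (MIP-$p$-G), the worst-case factor has order $p^{1-1/m}$, and this order is reached on games where (MIP-$p$-G) has no root gap at all. Even so, the compact (MIP-$p$-S) is never weaker than (DOBSS). Among the general formulations considered here, only (MIP-$p$-G) can improve on its root bound, and without scheduling constraints it can do so only when $p,m\ge2$.

These are worst-case results, and we have not measured the loss on random or real instances. The exact value of $\rho(p,m)$ for finite $p,m\ge2$ remains open. It would also be interesting to know how the exponent $1-1/m$ changes when the types must agree on the joint coverage of every $r$ targets, and which families of schedules other than matroids have a sublinear loss.

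## References

Ageev, A. A., & Sviridenko, M. I. (2004). Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization, 8*, 307–328.

Behrend, F. A. (1946). On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences, 32*, 331–332.

Bustamante-Faúndez, P., Bucarey, V., Labbé, M., Marianov, V., & Ordóñez, F. (2024). Playing Stackelberg security games in perfect formulations. *Omega, 126*, 103068.

Casorrán, C., Fortz, B., Labbé, M., & Ordóñez, F. (2019). A study of general and security Stackelberg game formulations. *European Journal of Operational Research, 278*, 855–868.

Chekuri, C., Vondrák, J., & Zenklusen, R. (2009). Dependent randomized rounding for matroid polytopes and applications. arXiv:0909.4348.

Conitzer, V., & Korzhyk, D. (2011). Commitment to correlated strategies. In *Proceedings of AAAI*.

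Gale, D. (1957). A theorem on flows in networks. *Pacific Journal of Mathematics, 7*, 1073–1082.

Horn, A. (1954). Doubly stochastic matrices and the diagonal of a rotation matrix. *American Journal of Mathematics, 76*, 620–630.

Jenčová, A. (2022). Assemblages and steering in general probabilistic theories. arXiv:2202.09109.

Kiekintveld, C., Jain, M., Tsai, J., Pita, J., Ordóñez, F., & Tambe, M. (2009). Computing optimal randomized resource allocations for massive security games. In *Proceedings of AAMAS* (pp. 689–696).

Korzhyk, D., Conitzer, V., & Parr, R. (2010). Complexity of computing optimal Stackelberg strategies in security resource allocation games. In *Proceedings of AAAI*.

Lagos, F., Ordóñez, F., & Labbé, M. (2017). A branch and price algorithm for a Stackelberg security game. *Computers & Industrial Engineering, 111*, 216–227.

Li, Y., Conitzer, V., & Korzhyk, D. (2016). Catcher-evader games. In *Proceedings of IJCAI*.

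Loonis, V., & Mary, X. (2019). Determinantal sampling designs. *Journal of Statistical Planning and Inference, 199*, 60–88.

Lyons, R. (2003). Determinantal probability measures. *Publications Mathématiques de l'IHÉS, 98*, 167–212.

Paruchuri, P., Pearce, J. P., Marecki, J., Tambe, M., Ordóñez, F., & Kraus, S. (2008). Playing games for security: An efficient exact algorithm for solving Bayesian Stackelberg games. In *Proceedings of AAMAS* (pp. 895–902).

Xu, H., Freeman, R., Conitzer, V., Dughmi, S., & Tambe, M. (2016). Signaling in Bayesian Stackelberg games. In *Proceedings of AAMAS*.

Xu, H., Jiang, A. X., Sinha, A., Rabinovich, Z., Dughmi, S., & Tambe, M. (2015). Security games with information leakage: Modeling and computation. arXiv:1504.06058.

Yin, Z., & Tambe, M. (2012). A unified method for handling discrete and continuous uncertainty in Bayesian Stackelberg games. In *Proceedings of AAMAS*.
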